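# Exact distributed computation of generalized Nash equilibria in strongly monotone quadratic aggregative games with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider strongly monotone quadratic aggregative games with polyhedral local sets and affine coupling constraints. For these games, the asymmetric projection algorithm is known to converge R-linearly to the variational equilibrium. We give a randomized coordination scheme that stops at the exact equilibrium, with exact prices. Its expected number of communication rounds is polynomial in the dimensions of one agent's problem, in the number of coupling constraints, and in the logarithms of the population size and of a condition number of the matrices. The bound does not depend on the linear cost terms or on the right-hand sides, and nondegeneracy is not assumed. For $N$ agents, $\ell$-bit integer matrices and monotonicity constant $\gamma\le1$, it is cubic in $\ell+\log(2N/\gamma)$. Messages are real vectors of length independent of $N$. We do not bound the coordinator's computing time. As an application, the game of charging $N$ vehicles over $n$ periods, with capacity limits and a common price slope, is solved exactly in $n^{O(1)}\log^3(2N)$ expected rounds.

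## I. INTRODUCTION

When a large population shares a power grid or a road network, a coordinator can typically broadcast a short signal and measure the total response. Aggregative games with coupling constraints model this situation. A basic question is how many such exchanges are needed to reach an equilibrium.

Paccagnan, Gentile, Parise, Kamgarpour and Lygeros proved that an asymmetric projection algorithm converges to the variational equilibrium of a strongly monotone quadratic aggregative game, and that it does so R-linearly when the local sets are polyhedra [1, Theorem 2 and Proposition 1]. Later work covers non-quadratic costs [2], merely monotone games [3], and linear rates under full-rank equality constraints [4]. These guarantees are asymptotic. Exact equilibria of linear-quadratic games can be computed centrally, by quadratic programming [5] or by the active-set method of [6]. The termination bound in [6] assumes nondegeneracy and counts all possible active sets.

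The closest complexity results concern optimization. Tardos [7] solved linear programs in a number of steps independent of the costs and right-hand sides, and her approach extends to strictly convex [8] and separable convex [9] quadratic programs; see also [10]. Each major iteration of these methods is guaranteed to settle one constraint, so their bounds grow at least linearly with the number $N$ of agents. Multidimensional search gives linear-time algorithms for certain separable quadratic programs with a fixed number $m$ of coupling constraints [11]. It also solves block-structured linear programs in $2^{O(m^2)}(T_{\max}\log N)^{m+1}$ parallel steps, where $T_{\max}$ is the time needed for one block [12].

We strengthen the R-linear convergence result of [1] to finite termination, by means of a different scheme. Let $k$ be the sum of the strategy dimension, the number of constraints per agent, and $m$. For strongly monotone games with polyhedral constraints, we find the exact equilibrium in $k^{O(1)}\log^3\Theta$ expected rounds, where $\Theta$ depends only on the matrices. For integer matrices, $\log\Theta$ is at most $k^{O(1)}(\ell+\log(2N/\gamma))$. To our knowledge, no earlier exact method has a round bound that is polynomial in both $m$ and $\log N$, even for potential games. Compared with [1], agents solve small local problems instead of taking gradient steps, and sampled agents report part of their data.

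From [7], [8] we take the idea of settling constraints by proximity. Solving a large affine variational inequality through a small one appears in [13], and sampling with multiplicative weights is due to Clarkson [14]. The new ingredient is the measure of progress. Each unsettled constraint defines a hyperplane in the space of broadcast signals. We move to the intersection of a random basis of these hyperplanes and refine the signal at the scale of its error. On average this makes progress on at least half of all bases, counted with weights, so a determinant decreases geometrically.

Section II states the problem and Section III reduces it to a low-dimensional equation. Section IV contains the algorithm and the main theorem. Sections V and VI treat potential games and vehicle charging.

*Notation:* Norms are Euclidean or spectral unless indicated, and $M_s:=(M+M^\top)/2$. A point $x\in\mathcal Y$ solves $\mathrm{VI}(\mathcal Y,F)$ if $\langle F(x),x'-x\rangle\ge0$ for all $x'\in\mathcal Y$. Constants in $O(\cdot)$ are absolute.

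## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i:=\{x^i\in\mathbb R^n: E^ix^i\le e^i\}$, where $E^i$ has $p$ rows, and pays
$$J^i(x)=x^{i\top}Q^ix^i+(C^i\sigma(x)+c^i)^\top x^i,\qquad \sigma(x):=\tfrac1N\textstyle\sum_j x^j .$$
The population shares $m$ constraints $Ax=\sum_iA_ix^i\le b$. We take $n,m,p\ge1$ and set $k:=n+m+p$, $\mathcal X:=\prod_i\mathcal X^i$ and $\mathcal Q:=\{x\in\mathcal X:Ax\le b\}$. We call $Q^i,C^i,E^i,A$ the *matrices* of the game, and $c^i,e^i,b$ its *vectors*. The pseudo-gradient $F(x)=\tilde Fx+f$ has blocks
$$F^i(x)=\big(Q^i+Q^{i\top}+\tfrac1NC^{i\top}\big)x^i+C^i\sigma(x)+c^i .$$

**Assumption 1:** The polyhedron $\mathcal Q$ is non-empty.

**Assumption 2:** $\tilde F_s\succeq\gamma I$ for some $\gamma\in(0,1]$.

Both hold in the setting of [1, Proposition 1]. They imply that $\mathrm{VI}(\mathcal Q,F)$ has a unique solution [15, Theorem 2.3.3], which is a generalized Nash equilibrium (GNE).

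**Definition 1 (Equilibrium and prices):** The solution $x^*$ of $\mathrm{VI}(\mathcal Q,F)$ is the *variational equilibrium*. A *price vector* is a $\lambda^*\ge0$ such that $\lambda^{*\top}(b-Ax^*)=0$ and $x^*$ solves $\mathrm{VI}(\mathcal X,F+A^\top\lambda^*)$.

Price vectors exist because the constraints are affine, but they need not be unique. The iterates in [1, Theorem 2] converge to such a pair $(x^*,\lambda^*)$.

**Definition 2 (Round):** The coordinator broadcasts $O(k^4)$ real numbers. Each agent solves at most one local linear program or affine variational inequality, performs linear algebra in dimension $O(k^2)$, and replies with $O(k^4)$ real numbers. The coordinator receives the sum of the replies. Arithmetic is exact.

Agents know their indices. If they hold weighted items, the coordinator can draw one with probability proportional to its weight in $O(\log 2N)$ rounds. To do so, it repeatedly asks for the weights of the two halves of an index range and selects a half in proportion.

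**Remark 1 (Dependence on the vectors):** The algorithm of [1] has no iteration bound that is uniform in the vectors. Take $N=n=m=1$, $J^1=x^2-2x$, $\mathcal X^1=[0,2\eta]$ and the coupling constraint $x\le\eta$, with $0<\eta\le1/4$. From $(x,\lambda)=(2\eta,0)$, with step size $\tau$, the price grows by $\tau\eta$ per iteration and $x$ stays put while $\lambda\le2-4\eta$. Demand therefore remains at twice the capacity for at least $1/(\tau\eta)$ iterations.

## III. CONNECTION WITH A LOW-DIMENSIONAL EQUATION

Assumptions 1 and 2 are in force from now on.

### A. A game with N + 1 agents

We add an agent $0$, simulated by the coordinator, whose strategy is the slack $x^0\in\mathbb R^m$ and whose local constraint is $x^0\ge0$.

**Lemma 1 (Normal form):** The point $(b-Ax^*,x^*)$ is the unique solution of a variational inequality on $\{x^0\ge0,\ x\in\mathcal X,\ x^0+Ax=b\}$ whose affine operator has matrix
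$$M=D+UV^\top,\qquad D=\mathrm{diag}(D^0,\dots,D^N),\qquad D_s\succeq I,\quad M_s\succeq I,$$
where $V$ has full column rank $r\le n^2+n+m$.

*Proof:* Let $\nu$ be a multiple of $N$ with $\nu\gamma\ge1+\|A\|^2$, and use the operator $(2(x^0+Ax-b),\ \nu F(x))$. Its first component vanishes on the feasible set, so the solution is as stated. Its quadratic form is
$$2\|x^0\|^2+2x^{0\top}Ax+\nu x^\top\tilde Fx\ \ge\ \|x^0\|^2+\|x\|^2 .$$

Put $\hat D^i:=\nu(Q^i+Q^{i\top}+C^{i\top}/N)$, and call $i\ge1$ *regular* if $\hat D^i_s\succeq I$. At most $n$ agents are irregular. Otherwise there are $n+1$ agents with unit vectors $w_i\in\mathbb R^n$ such that $w_i^\top\hat D^iw_i<1$. Choose a nontrivial relation $\sum\alpha_iw_i=0$, and set $x^i=\alpha_iw_i$ for these agents and $x^i=0$ for the others. Then $\sigma(x)=0$ and $\nu x^\top\tilde Fx<\|x\|^2$, a contradiction.

Set $D^i=\hat D^i$ for regular agents and $D^i=I$ for all others, including agent $0$. Let $V^\top$ list the sum of the regular strategies (if there are any), each irregular strategy, and $x^0+2Ax$. These linear forms are independent, and $M-D$ factors through them. ∎

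Given $\nu$, the irregular agents are found by bisection in $O(n\log2N)$ rounds. Every agent then knows its own rows of $D,U,V$.

Until the last paragraph of the proof of Theorem 1, we include the slack in $x$ and $x^*$, and its identity block in $A$. Thus the operator is $Mx+q$, the coupling constraint is $Ax=b$, and the local constraints form a block-diagonal system $Ex\le e$. Row $j$ has slack $s_j(x):=e_j-E_jx$.

### B. States, responses and hyperplanes

A *state* labels each local row as *open*, *fixed* or *deleted*. Let $\mathcal J_i$ be the set of open rows of agent $i$, and $\mathcal J:=\bigcup_i\mathcal J_i$. Let $X=\prod_iX^i$ be obtained by imposing the fixed rows as equalities and the open rows as inequalities.

A state is *consistent* if the fixed rows are active at $x^*$ and the deleted rows are inactive there. In that case $x^*$ is still the unique solution on $X\cap\{Ax=b\}$, because its KKT multipliers vanish on the deleted rows. We work in a consistent state.

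A *signal* is $y=(z,\lambda)\in\mathbb R^d$, where $d:=r+m\le k^2$. With $W:=[U\ \ A^\top]$, the *response* $x(y)$ is the solution of the variational inequality on $X$ with operator $Dx+q+Wy$. It is computed agent by agent. A *multiplier at $y$* is any $u$ with
$$Dx(y)+q+Wy+E^\top u=0,\tag{1}$$
where $u_j=0$ on deleted rows, and $u_j\ge0$, $u_js_j(x(y))=0$ on open rows. One round evaluates
$$G(y):=\big(z-V^\top x(y),\ b-Ax(y)\big).$$
By the KKT conditions, $G(y)=0$ implies $x(y)=x^*$. The zero set of $G$ is $Y=\{z^*\}\times\Lambda$, where $z^*:=V^\top x^*$ and $\Lambda\ne\emptyset$ is the set of coupling multipliers in the current state.

Let $\mathcal L$ be the kernel of the fixed rows. Define $Zg$ as the unique $\xi\in\mathcal L$ with $D\xi-g\perp\mathcal L$. The matrix $Z$ is block diagonal and $\|Z\|\le1$. The response $\hat x(y)$ obtained by ignoring the open rows is affine in $y$, with linear part $-ZW$. From (1),
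$$x(y)=\hat x(y)-Z\textstyle\sum_{j\in\mathcal J}u_jE_j^\top .\tag{2}$$

For $j\in\mathcal J$ define the affine function $h_j(y):=s_j(\hat x(y))$. Its gradient $a_j:=(E_jZW)^\top$ depends only on the matrices and the labels. Let
$$\mathcal S_i:=\mathrm{span}\{a_j:j\in\mathcal J_i\},\qquad \mathcal S:=\textstyle\sum_i\mathcal S_i,\qquad\rho:=\dim\mathcal S .$$
A *basis* is a set $B\subseteq\mathcal J$ whose gradients form a basis of $\mathcal S$. Its *flat* $\Pi_B:=\{y:h_j(y)=0\ \forall j\in B\}$ is a translate of $\mathcal S^\perp$. If $\rho=0$, the only basis is empty and its flat is $\mathbb R^d$.

**Lemma 2 (Local structure):**

(a) If $w\perp\mathcal S$, then $x(y+w)=x(y)-ZWw$, and every multiplier at $y$ agrees on $\mathcal J$ with a multiplier at $y+w$. In particular, $G$ is affine on each $\Pi_B$.

(b) After open rows of agent $i$ are fixed or deleted, the new space $\mathcal S_i$ is contained in the old one.

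*Proof:* (a) The vector $\xi=-ZWw$ is annihilated by all fixed and open rows, and $D\xi+Ww$ is a combination of fixed rows. So (1) holds for $x(y)+\xi$ and $y+w$ after changing only the multipliers of fixed rows.

(b) Let $W^i$ denote agent $i$'s rows of $W$. We have $w\perp\mathcal S_i$ exactly when some $\xi^i$, annihilated by the agent's fixed and open rows, makes $D^i\xi^i+W^iw$ a combination of its fixed rows. Fixing or deleting an open row weakens this condition. ∎

### C. A condition number

Let $K:=[A;E;I]$ and
$$P:=(2I+U^\top D_s^{-1}V)(V^\top D_s^{-1}V)^{-1}.$$
The coordinator obtains $P$ in one round.

**Definition 3 (Condition number):** $\Theta\ge N+k$ is any number such that:

1. $D,U,V,A,E,P$ have norm at most $\Theta$;
2. the inverse of every nonsingular submatrix of $K$ has entries of modulus at most $\Theta$;
3. for every labelling, every non-empty linearly independent family of gradients $a_j$ has smallest singular value at least $1/\Theta$.

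There are finitely many submatrices and labellings, so $\Theta$ exists and can be chosen from the matrices alone. We write $\alpha\lesssim\beta$ if $\alpha\le\Theta^{O(1)}\beta$.

**Lemma 3 (Integer matrices):** If the matrices of the game have integer entries of modulus at most $2^\ell$, one can take $\log\Theta=k^{O(1)}L$, where $L:=\ell+\log(2N/\gamma)$.

*Proof:* Let $\nu$ be the least multiple of $N$ above $(1+mnN4^\ell)/\gamma$. Then $D,U,V,K$ are integer, with entries bounded by some $H\ge N+k$ with $\log H=O(L+\log k)$. We verify the three conditions for $\Theta=H^{O(k^3)}$.

For the first, $V^\top V$ is integer and positive definite, so its determinant is at least $1$ and its least eigenvalue is at least $H^{-O(k^2)}$. Since $V^\top D_s^{-1}V\succeq V^\top V/\|D\|$, we get $\|P\|\le H^{O(k^2)}$. The other norms are $H^{O(1)}$.

For the second we count blocks, as in [12, Lemma 5]. Let $K'$ be a nonsingular submatrix, and let $K'w$ be the $j$th unit vector. Split $w=\sum_iw^{(i)}$ by agents. Unless row $j$ is a local row of agent $i$, the vector $K'w^{(i)}$ is supported on the coupling rows. As $K'$ is injective, at most $m$ such parts are nonzero. Hence $w$ has at most $(m+1)k\le k^2$ nonzero entries. Cramer's rule on these columns gives $\|w\|_\infty\le H^{O(k^2)}$.

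For the third, each block of $Z$ is a submatrix of the inverse of an integer KKT matrix of order at most $2k$. So each $a_j$ has a common denominator at most $H^{O(k)}$, and norm $H^{O(1)}$. An independent family thus has Gram determinant at least $H^{-O(kd)}$, which gives the claim. ∎

**Lemma 4 (Sensitivity):** Let $K_0$ be a row submatrix of $[K;-K]$. Consider a system of linear equations and inequalities whose left-hand sides are either all entries of $K_0w$, or all entries of $K_0^\top w$ and $w$.

(a) Suppose a fixed linear objective has a finite optimum for two right-hand sides that differ by at most $\eta$. Then each optimal solution for one is at distance $\lesssim\eta$ from an optimal solution for the other.

(b) If the system is feasible, a point violating each constraint by at most $\eta$ is at distance $\lesssim\eta$ from its solution set.

*Proof:* By the theorem of Cook, Gerards, Schrijver and Tardos [16, Theorem 10.5], (a) holds in the maximum norm. The factor is the number of variables times the largest modulus of an entry of the inverse of a nonsingular submatrix of the constraint matrix. In the first case, Definition 3 bounds these entries. In the second, a nonsingular submatrix has, up to signs and permutations, the form $\begin{bmatrix}K'^\top&*\\0&I\end{bmatrix}$ with $K'$ a nonsingular submatrix of $K$. Its inverse therefore has entries $\lesssim1$. For (b), apply (a) with zero objective and a right-hand side adjusted to admit the given point. ∎

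### D. Error bounds

The map $G$ need not be monotone, but a fixed linear transformation makes it so. The choice of $P$ is an explicit instance of the elimination argument for matrix inequalities [17].

**Lemma 5 (Cocoercivity):** Let $\hat P:=\mathrm{diag}(P,I_m)$. For any two signals, with $\Delta$ denoting differences,
$$\|\Delta x\|+\|\Delta G\|\lesssim\|\Delta y\|,\qquad\|\Delta G\|^2\lesssim\langle\hat P\Delta G,\Delta y\rangle .$$

*Proof:* Adding the two variational inequalities gives $\langle D\Delta x+W\Delta y,\Delta x\rangle\le0$. This yields the first bound. It also yields $\langle\hat P\Delta G,\Delta y\rangle\ge\varphi(\Delta x)$, where
$$\varphi(\xi):=\xi^\top D\xi+\xi^\top U\Delta z+\Delta z^\top P(\Delta z-V^\top\xi).$$
The minimizer of $\varphi$ is $\bar\xi=\frac12D_s^{-1}(VP^\top-U)\Delta z$, and the definition of $P$ gives $V^\top\bar\xi=\Delta z$. Therefore $\varphi(\bar\xi)=\bar\xi^\top M\bar\xi$, and
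$$\varphi(\Delta x)\ge\|\Delta x-\bar\xi\|^2+\|\bar\xi\|^2 .$$
Since $\Delta G=(V^\top(\bar\xi-\Delta x),-A\Delta x)$, the second bound follows. ∎

A small residual does not force $y$ to be close to $Y$, as the flat response in Remark 1 shows. The correct measure, for a multiplier $u$ at $y$, is
$$t(y,u):=\max\big(\{\|G(y)\|\}\cup\{u_j: j\in\mathcal J,\ s_j(x^*)>0\}\big).$$

**Lemma 6 (Error bounds):** For every signal $y=(z,\lambda)$ and every multiplier $u$ at $y$:

(a) $\|x(y)-x^*\|+\|z-z^*\|\lesssim\|G(y)\|$.

(b) $t(y,u)\lesssim\mathrm{dist}(y,Y)\lesssim t(y,u)$.

(c) $|s_j(x(y))-s_j(x^*)|\lesssim\mathrm{dist}(y,Y)$ for all $j$.

(d) Let $B$ be a basis. If $u_j\le\eta$ and $s_j(x(y))\le\eta$ for every open row of every agent that owns a row of $B$, then $\mathrm{dist}(y,\Pi_B)\lesssim\eta$.

*Proof:* (a) Write $x=x(y)$, $G(y)=(G_1,G_2)$ and $\xi=x^*-x$. Consider the cone of vectors $w$ with $Aw=0$ such that, on non-deleted rows, $E_jw\le0$ whenever $E_j\xi\le0$, and $E_jw\ge0$ whenever $E_j\xi\ge0$. As $A\xi=G_2$, Lemma 4(b) gives a $w$ in this cone with $\|w-\xi\|\lesssim\|G_2\|$.

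Fixed rows annihilate $w$. Open rows active at $x$ have $E_jw\le0$, and those active at $x^*$ have $E_jw\ge0$. Hence (1) and the KKT conditions at $x^*$ give
$$\langle Mx+q+UG_1,w\rangle\ge0\ge\langle Mx^*+q,w\rangle .$$
It follows that $\|w\|^2\le\langle Mw,w\rangle\le\langle UG_1+M(w-\xi),w\rangle$. Thus $\|\xi\|\lesssim\|G(y)\|$. Finally, $z-z^*=G_1-V^\top\xi$.

(b) Let $y^*\in Y$ be nearest to $y$. Lemma 5 gives $\|G(y)\|\lesssim\|y-y^*\|$. Over $X$, the point $x$ minimizes the linear function with coefficient vector $Dx+q+Wy$, with dual solution $u$. Likewise $x^*$ minimizes the one with coefficient vector $Dx^*+q+Wy^*$. The two vectors differ by $\lesssim\|y-y^*\|$. By Lemma 4(a), the second program has a dual solution $u^*$ with $\|u-u^*\|\lesssim\|y-y^*\|$. Since $u^*_j=0$ when $s_j(x^*)>0$, the first inequality follows.

For the second, $\Lambda$ is the projection of the solution set of
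$$A^\top\lambda'+E^\top u'=-(Mx^*+q),\qquad u'_j\ge0\ \ (j\in\mathcal J),\qquad u'_j=0\ \text{ if } s_j(x^*)>0 .$$
By (1) and (a), the pair $(\lambda,u)$ violates this system by $\lesssim t(y,u)$. Apply Lemma 4(b) to bound $\mathrm{dist}(\lambda,\Lambda)$, and (a) to bound $\|z-z^*\|$.

(c) This follows from Lemma 5.

(d) Since $Z$ is block diagonal, (2) gives $|h_j(y)|\lesssim\eta$ for $j\in B$. Now use the third condition of Definition 3. ∎

## IV. TOWARDS AN EXACT CALCULATION OF GNE

### A. Refining a signal at a given scale

**Lemma 7 (Refinement):** For $v\in\mathbb R^d$ and $R\ge\epsilon>0$, there is a deterministic procedure $\mathrm{Refine}(v,R,\epsilon)$ that uses $k^{O(1)}\log(\Theta R/\epsilon)$ rounds and either reports failure or returns $\tilde y$ with $\mathrm{dist}(\tilde y,Y)\le\epsilon$. It does not fail if $\mathrm{dist}(v,Y)\le R$.

*Proof:* Let $\delta:=\epsilon/\Theta^{c_0}$ with a sufficiently large absolute constant $c_0$. It suffices to achieve $\mathrm{dist}(\tilde y,Y)\lesssim\delta$.

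*Step 1: a small residual.* Run the central-cut ellipsoid method [18] from the ball of radius $2R$ around $v$. If the centre $y$ is outside this ball, separate it from the ball. Otherwise evaluate $G(y)$. Stop if $\|G(y)\|\le\delta$, and else keep the half-space $\{y':\langle\hat PG(y),y-y'\rangle\ge0\}$.

Suppose $y^*\in Y$ and $\|y^*-v\|\le R$. By Lemma 5 and $\|\hat P\|\lesssim1$, all cuts keep a ball of radius $\delta/\Theta^{O(1)}$ around $y^*$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$, so the method stops within $O(d^2\log(\Theta R/\epsilon))$ steps. Report failure if it does not. We now have $y=(z,\lambda)$ with $\|y-v\|\le2R$ and $\|G(y)\|\le\delta$. Let $u$ be a multiplier at $y$.

*Step 2: a linear program for the prices.* By Lemma 6(a), a box of radius $\Theta^{O(1)}\delta$ around $x(y)$ has $x^*$ in its interior. Let $\bar X=\prod_i\bar X^i$ be its intersection with $X$, and define
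$$\psi_g(\lambda'):=\min_{x\in\bar X}\ g^\top x+\lambda'^\top(Ax-b).$$
This is the dual function of a feasible, bounded linear program. For $g^*:=Mx^*+q$, the point $x^*$ is primal optimal and the box is inactive there, so $\arg\max\psi_{g^*}=\Lambda$.

Round the open components of $u$ down to multiples $\delta\kappa_j$, with $\kappa_j\in\mathbb Z_{\ge0}$, and call the result $\tilde u$. Set $\tilde g:=-A^\top\lambda-E^\top\tilde u$. By (1) and Lemma 6(a), $\|\tilde g-g^*\|\lesssim\delta$. Lemma 4(a) shows that
$$\arg\max\psi_{\tilde g}\ \text{ and }\ \Lambda\ \text{ are at Hausdorff distance}\lesssim\delta.\tag{3}$$
Up to an additive constant, $\psi_{\tilde g}(\lambda+\delta\xi)$ equals $\delta\phi(\xi)$, where
$$\phi(\xi):=\min_{x\in\bar X}\ \textstyle\sum_{j\in\mathcal J}\kappa_js_j(x)+\xi^\top(Ax-b).$$
One round gives the value and a supergradient of this concave function. By (3), we can choose an integer $T\lesssim R/\epsilon$ such that $\phi$ has a global maximizer in $[-T,T]^m$ whenever $\mathrm{dist}(v,Y)\le R$.

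*Step 3: finitely many candidates.* For a large enough integer $T'\lesssim T$, replacing $\kappa_j$ by $\bar\kappa_j:=\min(\kappa_j,T')$ leaves $\phi$ unchanged on $[-T-1,T+1]^m$. Indeed, with weights $\bar\kappa$ and $\xi=0$, the point $x(y)$ is optimal, with dual solution $\bar\kappa$ padded by zeros. By Lemma 4(a), for every $\xi$ in the cube some dual solution is positive on all truncated rows. These rows have zero slack at every minimizer, so restoring their weights does not change the minimum.

Every edge of $\bar X^i$ is parallel to the one-dimensional kernel of some set of rows of $[E^i;I]$. This leaves at most $4^k$ directions $w$ per agent. Consider all hyperplanes
$$\{\xi:\ \langle A_i^\top\xi-E^{i\top}\kappa',w\rangle=0\},\qquad\kappa'\text{ with entries in }\{0,\dots,T'\},$$
omitting equations with zero normal. They divide each of the cubes of radius $T$ and $T+1$ into polytopes. Inside one polytope, the cost has a constant sign along every edge direction. The same vertex of each $\bar X^i$ therefore stays optimal, and $\phi$ is affine there.

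Hence the maximum of $\phi$ on the cube is attained in the set $\mathcal V$ of vertices of this subdivision. The set $\mathcal V$ does not depend on the vectors of the game. Each of its points is determined by $m$ hyperplanes or facets, so $\log|\mathcal V|=O(mk\log(\Theta T))$.

In the setting of Lemma 3, the directions $w$ can be taken integer with entries $H^{O(k)}$. Each point of $\mathcal V$ then has a common denominator at most $H^{O(k^2)}$, which we may assume is at most $\Theta$. We replace $\mathcal V$ by all points of the cube with such a denominator. The size bound persists, and the coordinator no longer needs to know the matrices.

*Step 4: search and certification.* We use centerpoint search, as in [19]. Every non-empty finite set in $\mathbb R^m$ has a point $\xi$ in its convex hull such that each closed half-space containing $\xi$ contains at least a fraction $1/(m+1)$ of the set [20, Section 1.4]. Query such a point for the surviving candidates, obtain a supergradient $g$, and discard all candidates $\xi'$ with $\langle g,\xi'-\xi\rangle\le0$. These satisfy $\phi(\xi')\le\phi(\xi)$. After $O(m\log|\mathcal V|)$ rounds none is left, and the best queried point maximizes $\phi$ on the cube.

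Do this for both cubes, and report failure if the two maxima differ. They agree if $\mathrm{dist}(v,Y)\le R$. Whenever they agree, the maximizer $\xi$ on the smaller cube is a local, hence global, maximizer. Return $\tilde y=(z,\lambda+\delta\xi)$. Its distance from $Y$ is $\lesssim\delta$ by (3) and Lemma 6(a). ∎

### B. The random basis algorithm

Let $\Sigma_i:=\sum_{j\in\mathcal J_i}a_ja_j^\top$. Its nonzero eigenvalues lie between $\Theta^{-2}$ and $\Theta^{O(1)}$. Using Lemma 2(b), we fix $\chi=\Theta^{O(1)}\ge1$ that bounds the factors in Lemma 6(b)–(d) and satisfies
$$\Sigma_i'\preceq\chi\Sigma_i\tag{4}$$
whenever $\Sigma_i'$ results from fixing or deleting rows of agent $i$.

Give each open row $j$ of agent $i$ the weight $\omega_j:=(2\chi)^{|\mathcal J_i|}$, and set $\Sigma:=\sum_{j\in\mathcal J}\omega_ja_ja_j^\top$. By the Cauchy–Binet formula, the product of the nonzero eigenvalues of $\Sigma$ is
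$$\Phi=\sum_{B\text{ basis}}\det\big[a_j^\top a_l\big]_{j,l\in B}\prod_{j\in B}\omega_j .\tag{5}$$
Let $\pi$ be the distribution on bases proportional to the terms of this sum.

---

**Algorithm 1** Random basis algorithm

**Initialization:** Pass to the normal form of Lemma 1. All local rows are open.

**Iterate** (one *phase*):

1. *Central: sampling.* Draw a basis $B$ from $\pi$.
2. *Central: extrapolation.* Compute a minimizer $v$ of $\|G\|$ on $\Pi_B$. If $G(v)=0$, stop with strategies $x(v)$.
3. *Central: scale search.* The agents compute a multiplier $u$ at $v$. The candidate scales are $\|G(v)\|$ and all $u_j>\|G(v)\|$ with $j\in\mathcal J$. While candidates remain, draw one uniformly, call it $t$, and run $\mathrm{Refine}(v,\chi t,\epsilon)$ with $\epsilon=t/(4\chi^3)$.
   - On success, store $(\tilde y,\epsilon)$ and discard all candidates $\ge t$.
   - On failure, discard all candidates $\le t$.
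4. *Local: state update.* With the last stored pair, compute $x(\tilde y)$ and a multiplier $\tilde u$ at $\tilde y$. Fix each open row with $\tilde u_j>\chi\epsilon$. Delete each open row with $s_j(x(\tilde y))>\chi\epsilon$.

**Prices:** Compute $\lambda^*$ by Clarkson's algorithm, as described in the proof below.

---

**Theorem 1:** Consider a quadratic aggregative game with polyhedral constraints that satisfies Assumptions 1 and 2. With probability one, Algorithm 1 stops with the exact variational equilibrium $x^*$, agent $i$ holding $x^{i*}$, and with an exact price vector $\lambda^*$.

(i) For arbitrary real matrices, known when the scheme is set up, the expected number of rounds is at most
$$k^{O(1)}\log^3\Theta,$$
uniformly in the vectors $c^i,e^i,b$.

(ii) If the matrices have integer entries of modulus at most $2^\ell$, the expected number of rounds is at most
$$k^{O(1)}\big(\ell+\log(2N/\gamma)\big)^3,$$
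again uniformly in the real vectors. In this case the coordinator needs to know only $N,n,m,p,\ell,\gamma$ and $b$ in advance.

The proof rests on the next lemma. Define $\beta(B):=\mathrm{dist}(\Pi_B,Y)$ in the state at the start of a phase. We say that an agent *advances* if it fixes or deletes a row in that phase.

**Lemma 8 (Progress):** Suppose a phase starts in a consistent state, draws $B$, and does not stop. Then Step 3 stores a pair, and the new state is consistent. Moreover, every basis $B'$ with $\beta(B')\ge\beta(B)$ contains a row whose owner advances.

*Proof:* Let $t^\circ:=t(v,u)>0$. It is one of the candidate scales. By Lemma 6(b), $\mathrm{dist}(v,Y)\le\chi t^\circ$, so Refine succeeds for every $t\ge t^\circ$. The candidate $t^\circ$ can therefore be discarded only by a success at some $t\le t^\circ$. Hence a pair is stored. Successful scales decrease, so the last stored pair satisfies
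$$\mathrm{dist}(\tilde y,Y)\le\epsilon\le t^\circ/(4\chi^3).$$
By Lemma 6(b), the newly fixed rows are active at $x^*$. By Lemma 6(c), the newly deleted rows are inactive there. So the new state is consistent.

Take any $v'\in\Pi_B$. By Lemma 2(a), some multiplier $u'$ at $v'$ agrees with $u$ on $\mathcal J$. Also $\|G(v')\|\ge\|G(v)\|$. Therefore
$$t^\circ\le t(v',u')\le\chi\,\mathrm{dist}(v',Y).$$
Taking the infimum over $v'$ gives $0<t^\circ\le\chi\beta(B)$, so $\epsilon\le\beta(B)/(4\chi^2)$.

If no owner of a row of $B'$ advances, Lemma 6(d) applies at $\tilde y$ with $\eta=\chi\epsilon$. Then
$$\beta(B')\le\mathrm{dist}(\tilde y,\Pi_{B'})+\mathrm{dist}(\tilde y,Y)\le2\chi^2\epsilon\le\beta(B)/2<\beta(B).\qquad∎$$

*Proof of Theorem 1:* All states are consistent by Lemma 8, so $x(v)=x^*$ when the algorithm stops.

*Number of phases.* By Definition 3 and (5), there is $\Omega=\Theta^{O(kd)}$ such that $\Omega^{-1}\le\Phi\le\Omega$ in every state. Define
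$$\Psi:=\Omega\,\Phi\,(2\Omega^2)^{\rho}\ge1$$
while the algorithm runs, and $\Psi:=0$ once it has stopped. Initially $\log\Psi_0=O(kd^2\log\Theta)$. With primes denoting values after a phase, we claim that
$$\Psi'\le\big(1-\tfrac12\theta_B\big)\Psi,\qquad\theta_B:=\pi\{B':\beta(B')\ge\beta(B)\}.\tag{6}$$

This is clear if the phase stops. Otherwise $\mathcal S'\subseteq\mathcal S$ by Lemma 2(b). If $\rho'<\rho$, then $\Psi'\le\Omega^2(2\Omega^2)^{\rho-1}\le\Psi/2$, which gives (6).

Suppose $\mathcal S'=\mathcal S$. Let $\Sigma''$ be obtained from $\Sigma$ by halving the weights of the agents that advance. Each of them loses an open row, so (4) gives $\Sigma'\preceq\Sigma''$. Both matrices have range $\mathcal S$, so $\Phi'$ is at most the sum (5) with the halved weights. By Lemma 8, every term with $\beta(B')\ge\beta(B)$ is at least halved. This proves (6).

For independent draws $B,B'$ from $\pi$, symmetry gives $\Pr[\beta(B')\ge\beta(B)]\ge1/2$. Thus $\mathbb E[\theta_B]\ge1/2$, and $\mathbb E[\Psi'\mid\text{state}]\le\frac34\Psi$. The algorithm is still running after $h$ phases with probability at most $(3/4)^h\Psi_0$. The expected number of phases is therefore $O(kd^2\log\Theta)$.

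*Rounds per phase.* Step 1 uses the sequential sampler for determinantal distributions [21]. The coordinator collects $\Sigma$ and equips $\mathcal S$ with the inner product defined by the pseudo-inverse $\Sigma^+$. It draws $\rho$ rows in turn, each with probability proportional to the squared distance of $\sqrt{\omega_j}a_j$ from the span of the earlier ones. The normalizing sums are $\rho,\rho-1,\dots,1$. The probability of a basis is thus proportional to its weighted Gram determinant, which gives $\pi$. This takes $O(d\log2N)$ rounds.

In Step 2, the sampled agents report their functions $h_j$. Since $G$ is affine on $\Pi_B$, at most $d+1$ evaluations reduce the step to a least-squares problem.

In Step 3, the agents keep their own candidates. A pivot from the middle half discards at least a quarter of the candidates, whatever Refine returns. So there are $O(\log(Nk))$ pivots in expectation. Each costs $k^{O(1)}\log\Theta$ rounds, by Lemma 7 with $R/\epsilon=4\chi^4$.

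Given the past, a phase therefore takes $k^{O(1)}\log^2\Theta$ expected rounds. Summing over phases gives $k^{O(1)}\log^3\Theta$.

*Prices.* We return to the notation of Section II. The price vectors are the common points of the $N+1$ polyhedra
$$\{\lambda\ge0:\lambda^\top(b-Ax^*)=0\},\qquad\{\lambda:-F^i(x^*)-A_i^\top\lambda\in\mathcal N_i\},$$
where $\mathcal N_i$ is the cone generated by the rows of $E^i$ active at $x^{i*}$. Each is described by $O(k^2)$ numbers, and its owner tests membership by a linear program. The least-norm common point is determined by at most $m$ of these sets, by Helly's theorem applied together with the open ball of optimal radius. Clarkson's algorithm [14], in the abstract form of [22], finds it in $O(m\log2N)$ expected iterations. Each iteration draws $O(m^2)$ sets by weight, solves the sampled problem, and doubles the weights of the violated sets if their total weight is small. This costs $k^{O(1)}\log^2(2N)$ further expected rounds and proves (i). Part (ii) follows from Lemma 3 and the last paragraph of Step 3 in Lemma 7. ∎

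**Remark 2 (Work of the coordinator):** Theorem 1 bounds the number of rounds, and hence the number of local problems solved by each agent. It does not bound the coordinator's arithmetic, and the centerpoint computation in Lemma 7 is expensive. For integer matrices, that step maximizes a concave function with rational maximizers, a task for which lattice-based methods exist [18], [23]. We do not analyse that variant.

## V. CONSEQUENCES FOR POTENTIAL GAMES

If all $C^i$ equal one symmetric matrix, $x^*$ minimizes $\frac12x^\top\tilde Fx+f^\top x$ on $\mathcal Q$, as in [1, Theorem 3]. Theorem 1 then solves this strictly convex quadratic program exactly. Since the bound is independent of the vectors, it also reaches linear programs, through the exact regularization of [24].

**Corollary 1 (Block-structured linear programs):** Let $E^i$ and $A$ have integer entries of modulus at most $2^\ell$, and suppose $\min_{x\in\mathcal Q}c^\top x$ has a solution. There is $\theta_0\ge0$ with the following property. For any $\theta\ge\theta_0$, Algorithm 1 applied to the costs $\|x^i\|^2+\theta c^{i\top}x^i$ returns the least-norm optimal solution in $k^{O(1)}(\ell+\log2N)^3$ expected rounds.

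*Proof:* The least-norm solution $\bar x$ minimizes $\|x\|^2$ on $\mathcal Q$ subject to $c^\top x\le c^\top\bar x$. Let $\theta_0$ be a multiplier of this last constraint. On $\mathcal Q$, the point $\bar x$ minimizes both $\|x\|^2+\theta_0c^\top x$ and $(\theta-\theta_0)c^\top x$, hence their sum. Apply Theorem 1(ii) with $Q^i=I$, $C^i=0$ and $\gamma=1$. ∎

The corollary requires an upper bound on $\theta_0$, but overestimating it does not affect the round bound. The exponent of $\log N$ is $3$ here and $m+1$ in [12]. On the other hand, the method of [12] is deterministic, bounds all parallel arithmetic, and does not depend on the size of the entries of $A$.

## VI. CHARGING A FLEET OF ELECTRIC VEHICLES

In the model of [1, Section VI], vehicle $i$ chooses charging rates $0\le x^i_t\le\bar x^i_t$ for $t=1,\dots,n$, with a prescribed total $\sum_tx^i_t$. The grid imposes $\sigma_t(x)\le K_t$. The unit price for vehicle $i$ at time $t$ is $\alpha\sigma_t(x)+c^i_t$. As in the numerical study of [1], we take the slope $\alpha>0$ to be common to all vehicles.

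**Corollary 2:** If the charging game with a common price slope is feasible, Algorithm 1 finds its exact variational equilibrium and exact capacity prices in $n^{O(1)}\log^3(2N)$ expected rounds. The bound is uniform over all real energy requirements, rate limits, capacities, price offsets and slopes $\alpha>0$.

*Proof:* Divide all costs by $\alpha$, which preserves $x^*$ and rescales the prices. Then $Q^i=0$, $C^i=I$ and
$$\tilde F=\tfrac1N(I_N+\mathbb 1\mathbb 1^\top)\otimes I_n\succeq\tfrac1NI .$$
All constraint matrices have entries in $\{0,\pm1\}$, with $m=n$ and $p=2n+2$. Apply Theorem 1(ii) with $\ell=0$ and $\gamma=1/N$. ∎

For comparison, the step-size condition of [1, Theorem 2] requires $\tau<1/N$ in this normalization.

## VII. CONCLUSIONS

In strongly monotone quadratic aggregative games with polyhedral constraints, a coordinator can reach the exact variational equilibrium in an expected number of rounds that is bounded in terms of the matrices alone. For integer matrices, the bound is polynomial in the dimensions $n,m,p$ and the bit length, and polylogarithmic in the population size and the inverse monotonicity constant. The argument does not cover curved local sets, to which the convergence statement of [1, Theorem 2] applies, or merely monotone games in general. We also leave open whether randomization and the dependence on $\Theta$ can be removed.
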